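# Critical Tempering for Risk-Sensitive Experimental Design in Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-sensitive information gain of Iqbal et al. (2024a) is a logarithmic exponential moment of the summed Kullback–Leibler divergences between successive posteriors. We ask how large its tempering parameter can be before it rewards a policy for repeatedly learning and unlearning the same facts. We answer this for diffusion models and their fine discretizations. For $M$ hypotheses, we find the optimal bound on every increasing convex moment of the total reward. The critical tempering is the first Dirichlet eigenvalue of a sphere with a cap of relative area $1/M$ removed. For conditionally linear dynamics with $d$ parameters and a bounded prior, it has exact order $d^{-1/2}$, whereas without feedback it equals $2$ in every dimension. For a nonlinear model with one parameter, it can be zero. Above the critical value, the objective can grow linearly in the horizon while the information acquired stays bounded.

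## 1. Introduction

A Bayesian experimenter chooses designs to maximize the expected information gain (EIG; Lindley, 1956) about a parameter $\theta$. For sequential experiments, Iqbal et al. (2024a) write the EIG as the expectation of a sum of stage rewards $r_k=\alpha_k+\beta_k$. Here $\alpha_k$ is the posterior mean of the log-likelihood of the $k$th outcome, and $-\beta_k$ is its log predictive density. By Bayes' rule,

$$r_k=\mathrm{KL}\big[\,p(\theta\mid z_{0:k})\,\big\|\,p(\theta\mid z_{0:k-1})\,\big],$$

where $z_{0:k}$ is the history. This is the *Bayesian surprise* of the outcome (Itti and Baldi, 2009). To turn design into inference, Iqbal et al. maximize

$$\mathcal I_\eta=\frac1\eta\log\mathbb E\exp\Big\{\eta\sum_k r_k\Big\},\qquad \eta>0, \tag{1}$$

and they leave the choice of the tempering parameter $\eta$ open.

Surprise does not telescope. A belief that moves and then returns collects reward in both directions, although nothing has been learned. Such round trips are too rare to lift the mean reward above the prior entropy, but (1) gives them exponentially large weight. At which $\eta$ do they take over?

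In this work, we locate this transition for four classes of models.

| Class | Critical tempering |
|---|---|
| $M$ hypotheses | $\eta_M=1/(\log M-1+o(1))$, determined exactly |
| Conditionally linear, $d$ parameters | between $1/(2\sqrt d)$ and $14/\sqrt d$ |
| Conditionally linear, no feedback | $2$ |
| Nonlinear, one parameter | $0$ |

We work first with stochastic differential equations, and then transfer the results to their Euler–Maruyama discretizations, uniformly in the horizon.

## 2. Problem Statement

Consider a fully observed controlled diffusion in which $\theta\sim\mu$ enters only the drift of the noisy coordinates. After whitening, the data are

$$\mathrm dY_t=h_t(\theta)\,\mathrm dt+\mathrm dW_t,$$

where $W$ is a Brownian motion in $\mathbb R^n$ independent of $\theta$. The function $h_t$ is determined by the current state and design. We call $h$ an *experiment*. We assume only that it is bounded and progressively measurable with respect to $Y$ and an independent random seed.

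Let $\mu_t$ be the posterior, and let $\mathrm{Var}$ denote the trace of a covariance matrix. The continuous-time total reward and its tempered value are

$$A_T=\frac12\int_0^T\mathrm{Var}_{\mu_t}(h_t)\,\mathrm dt,\qquad Z_T(\eta)=\mathbb E\,e^{\eta A_T},\qquad \mathcal I_\eta(T)=\frac1\eta\log Z_T(\eta).$$

We use two classical facts. First, $\mathbb EA_T$ equals the EIG (Kadota et al., 1971). Second, the innovation $B_t=Y_t-\int_0^t\mu_s(h_s)\,\mathrm ds$ is a Brownian motion in the observation filtration, and for bounded $\varphi$,

$$\mathrm d\mu_t(\varphi)=\mathrm{Cov}_{\mu_t}(\varphi,h_t)\cdot\mathrm dB_t. \tag{2}$$

More generally, the posterior mean of an Itô process with bounded coefficients has as its drift the posterior mean of the original drift (Liptser and Shiryaev, 2001, Chapter 8).

We say that an experiment *runs away at* $\eta$ if $\liminf_{T\to\infty}\mathcal I_\eta(T)/T>0$. It then runs away at every larger $\eta$. The *critical tempering* of a class of priors and experiments is the infimum of the $\eta$ at which some member runs away. All our examples use the following criterion.

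**Lemma 1 (Regeneration).** *Let $\sigma$ be a stopping time such that $\mu_\sigma=\mu$ on $\{\sigma<\infty\}$, up to a relabelling that preserves the available designs. If $\mathbb E[e^{\eta A_\sigma};\sigma<\infty]>1$, then the experiment that restarts after each such cycle runs away at $\eta$.*

*Proof.* Choose $T_0$ with $\lambda=\mathbb E[e^{\eta A_\sigma};\sigma<T_0]>1$. Each cycle, given the completion of the previous ones, has the law of the first. Since $A$ is nondecreasing, $Z_{mT_0}(\eta)\ge\lambda^m$. ∎

## 3. Finitely Many Hypotheses

### 3.1 The Extremal Law

Remove from the unit sphere in $\mathbb R^3$ a cap containing a fraction $1/M$ of its area. Let $\eta_M$ be the first Dirichlet eigenvalue of the remaining domain. Start the diffusion generated by the spherical Laplacian opposite the centre of the cap, and let $\tau_M$ be the time at which it hits the cap.

**Theorem 2.** *Let $\mu$ be supported on $M\ge2$ points.*

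*(a) For every experiment, horizon $T$ and nondecreasing convex function $\psi$,*
$$\mathbb E\,\psi(A_T)\le\mathbb E\,\psi(\tau_M).$$
*If $\mu$ is uniform, the right side is the supremum of the left over experiments and horizons.*

*(b) If $\mu$ is uniform and $0<\eta=\nu(\nu+1)<\eta_M$, then, with $P_\nu$ the Legendre function,*
$$\sup_{h,\,T}Z_T(\eta)=\frac1{P_\nu(2/M-1)}.$$

*(c) If $\mu$ is uniform and $\eta>\eta_M$, some experiment runs away at $\eta$.*

*Moreover, $\eta_2=2$ and $1/\eta_M=\log M-1+O(1/\log M)$.*

The proof is given in Appendix A. The experiments that approach the bound are simple. They test the hypotheses one at a time, and move on whenever the current one has lost a small fixed amount of log-likelihood. Most of the reward in the upper tail comes from false leads that are later refuted.

An inner particle filter that never resamples or moves its $M$ particles performs exact inference for a uniform prior on $M$ points. For such a filter the relevant values are, for example, $\eta_{128}\approx0.24$ and $\eta_{1024}\approx0.16$.

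### 3.2 A Model with No Safe Tempering

Let $\theta$ be uniform on $[0,1)$. A design is either the direct measurement $h(\theta)=\theta$, or $h(\theta)=|I|\mathbf 1_I(\theta)$ for a dyadic interval $I$.

**Corollary 3.** *In this model, every policy has EIG at most $\frac12\log T+2$ for $T\ge1$, and direct measurement attains this up to an additive constant. For every $\eta>0$, some policy with bounded EIG runs away. If $\eta\le2$, the tempered objective eventually prefers that policy to direct measurement by a margin linear in $T$.*

*Proof.* The dyadic cell of length $2^{-m}$ containing $\theta$ has entropy $m\log2$. On that cell, every design oscillates by at most $2^{-m}$. By the chain rule, the EIG is at most $m\log2+T4^{-m}/2$, and we take $m=\lceil\log_4T\rceil$.

Adding independent noise increases differential entropy, so direct measurement has EIG at least $\frac12\log(T/2\pi e)$. By Proposition 5(b) below, it has $\mathcal I_2(T)\le\frac12\log(1+T/12)$.

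Finally, choose $M=2^m$ with $\eta_M<\eta$. Apply the construction for Theorem 2(c), which observes only indicators, to the $M$ cells. The factor $|I|$ merely rescales time. ∎

## 4. Conditionally Linear Dynamics

We now take $h_t(\theta)=D_t\theta$, where the matrix $D_t$ depends on the state and the design.

**Assumption 1.** The prior is supported in the unit ball of $\mathbb R^d$, and $\|D_t\|_{\mathrm{op}}\le1$.

Any bounded prior and bounded regressors can be brought to this form by rescaling $\theta$ and time. Linear functions can isolate each of $d+1$ hypotheses, so Theorem 2 suggests a threshold of order $1/\log d$. On the other hand, the EIG scales like $d$, which suggests $1/d$. The answer lies between the two.

**Theorem 4.** *Under Assumption 1, the critical tempering has order $d^{-1/2}$.*

*(a) For every prior, every experiment and every $\eta\le1/(2\sqrt d)$,*
$$Z_T(\eta)\le2(1+T)^{3d/4}.$$

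*(b) For every $\eta>14/\sqrt d$, there are a finitely supported prior and an experiment with scalar observations that run away at $\eta$.*

The proof is given in Appendix B. The example in (b) keeps $k$ candidate models in a queue, each with $k$ unknown bits. A cycle partially learns the bits of the leading model, earning a reward of order $k$, and then tries to refute that model. With probability $1/2$ the refutation succeeds, erases what was learned, and sends the model to the back of the queue. This uses about $k^2$ parameters.

The dependence on $d$ is caused by feedback, as the next result shows. Its proof is given in Appendix C.

**Proposition 5.** *Suppose Assumption 1 holds.*

*(a) If $D_t$ is deterministic, then $Z_T(2)\le e^3(1+2T)^{2d}$. For every $\eta>2$, a two-point prior with a constant design runs away.*

*(b) For arbitrary $D_t$, with $\Sigma$ the prior covariance,*
$$\mathcal I_{2/d}(T)\le\tfrac12\log\det(I+T\Sigma).$$

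## 5. Discrete Time

Call an experiment *sampled with step $\Delta$* if $h_t$ is constant on each interval $[k\Delta,(k+1)\Delta)$ and depends on $Y$ only through its values at grid times up to $k\Delta$. These are the Euler–Maruyama models. For $T\in\Delta\mathbb N$, set

$$A^\Delta_T=\sum_{k=1}^{T/\Delta}\mathrm{KL}[\mu_{k\Delta}\,\|\,\mu_{(k-1)\Delta}],\qquad Z^\Delta_T(\eta)=\mathbb E\,e^{\eta A_T^\Delta}.$$

Then $\eta^{-1}\log Z_T^\Delta(\eta)$ is exactly the objective (1).

**Proposition 6.** *For $0<\eta<\eta'$ there is $\delta_0=\delta_0(n,\eta,\eta')>0$ such that every sampled experiment with $\sqrt\Delta\,\sup|h_t(\theta)-h_t(\theta')|\le\delta_0$ satisfies*
$$Z_T^\Delta(\eta)\le Z_T(\eta')\quad\text{and}\quad Z_T(\eta)\le Z_T^\Delta(\eta')$$
*for all priors and horizons. Moreover, for each $\eta$ in the runaway ranges above and all sufficiently small $\Delta$, the corresponding example has a sampled version for which $Z^\Delta_T(\eta)$ grows exponentially.*

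The proof is given in Appendix D.

For constant noise, Iqbal et al. (2024a,b) drop $\alpha_k$ and temper $\beta_k$ alone. This changes the EIG only by a constant, but the tempered objective behaves quite differently.

**Proposition 7.** *Consider $N$ steps of a sampled experiment with $M$ hypotheses and noise density $\phi$. For $0<\eta<1$ and $c_\eta=\int\phi^{1-\eta}$,*
$$1\le c_\eta^{-N}\,\mathbb E\exp\Big\{\eta\sum_{k=1}^N\beta_k\Big\}\le M^\eta.$$
*For $\eta\ge1$, the expectation is infinite.*

*Proof.* Condition on the seed. Let $p_i$ be the density of the outcomes under hypothesis $i$, and let $p=\sum_i\mu_ip_i$. The expectation is $\int p^{1-\eta}$, which diverges for $\eta\ge1$ because $p$ is bounded. For $\eta<1$, integrating out the outcomes in reverse order gives $\int p_i^{1-\eta}=c_\eta^N$. Concavity and subadditivity give
$$\sum_i\mu_ip_i^{1-\eta}\le p^{1-\eta}\le\sum_i\mu_i^{1-\eta}p_i^{1-\eta},$$
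and $\sum_i\mu_i^{1-\eta}\le M^\eta$. ∎

## 6. Related Work

Iqbal et al. (2024a) motivate (1) by Jensen's inequality and an expansion at $\eta=0$. Abdulsamad et al. (2026) and Shen and Huan (2026) study risk-aware criteria that compare the final posterior with the prior. Such criteria give no reward for round trips. We know of no earlier analysis of a transition in (1).

For $M$ hypotheses, the expected remaining reward is always at most $\log M$. The classical energy inequality (Garsia, 1973) therefore gives $Z_T(\eta)\le(1-\eta\log M)^{-1}$ for $\eta<1/\log M$. This is the best earlier bound we know. Theorem 2 replaces it by the optimal one for every $M$ and every increasing convex moment. Our comparison argument is in the spirit of Hajek (1985), and its extremal distributions are those of Reeb and Wolf (2015). The extremal experiment is a variant of the search rule of Posner and Rumsey (1966).

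The process $A$ is called cumulative excess growth in portfolio theory (Fernholz et al., 2018). Balsubramani (2026) derives pathwise regret identities in terms of a related clock. Ely et al. (2015) and Backhoff and Zhang (2026) optimize expectations of additive functionals of belief martingales, whereas we study upper tails.

For linear observations, $\mu_t$ is a controlled stochastic localization process (Eldan, 2013). Hamidi and Bayati (2021) bound the *mean* cumulative posterior variance by $O(d\log T)$ for general priors. Theorem 4 determines the order of the exponents for which logarithmic growth persists. Its proof uses self-normalized martingales (Abbasi-Yadkori et al., 2011) with discounting (Russac et al., 2019), and we run the discount on the clock $A$. The flow in Proposition 5(a) is the parallel coupling of Klartag and Lehec (2025).

## 7. Discussion and Limitations

No positive tempering of the full stage reward is safe for all models. The safe range shrinks like $1/\log M$ with the number of hypotheses, and like $d^{-1/2}$ with the number of linear parameters. By Proposition 7, the reduced reward avoids the transition for finite priors, provided that $\eta<1$.

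Our thresholds are worst-case and concern long horizons. They do not imply that a given short experiment is affected, and some models have no transition. For example, a Gaussian prior with linear drift gives $A_T=\frac12\log\det(I+\Sigma\int_0^TD_t^\top D_t\,\mathrm dt)$ on every path. We have not determined the constant in Theorem 4, and Proposition 6 requires each step to be weakly informative.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Abdulsamad, H., Iqbal, S., Naesseth, C. A., Matsubara, T., and Corenflos, A. Maximin robust Bayesian experimental design. arXiv:2603.14094, 2026.

Backhoff, J. and Zhang, X. Reciprocal specific relative entropy between continuous martingales. arXiv:2602.14776, 2026.

Balsubramani, A. Adaptive Bayes exactly tracks information over intrinsic time. arXiv:2607.08789, 2026.

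Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

Ely, J., Frankel, A., and Kamenica, E. Suspense and surprise. *J. Polit. Econ.* 123, 2015.

Fernholz, E. R., Karatzas, I., and Ruf, J. Volatility and arbitrage. *Ann. Appl. Probab.* 28, 2018.

Garsia, A. M. *Martingale Inequalities*. Benjamin, 1973.

Hajek, B. Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete* 68, 1985.

Hamidi, N. and Bayati, M. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.

Iqbal, S., Corenflos, A., Särkkä, S., and Abdulsamad, H. Nesting particle filters for experimental design in dynamical systems. *ICML*, 2024a.

Iqbal, S., Abdulsamad, H., Pérez-Vieites, S., Särkkä, S., and Corenflos, A. Recursive nested filtering for efficient amortized Bayesian experimental design. arXiv:2409.05354, 2024b.

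Itti, L. and Baldi, P. Bayesian surprise attracts human attention. *Vision Res.* 49, 2009.

Kadota, T. T., Zakai, M., and Ziv, J. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory* 17, 1971.

Klartag, B. and Lehec, J. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

Lindley, D. V. On a measure of the information provided by an experiment. *Ann. Math. Statist.* 27, 1956.

Liptser, R. S. and Shiryaev, A. N. *Statistics of Random Processes I*. Springer, 2001.

Posner, E. C. and Rumsey, H. Continuous sequential decision in the presence of a finite number of hypotheses. *IEEE Trans. Inf. Theory* 12, 1966.

Reeb, D. and Wolf, M. M. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory* 61, 2015.

Russac, Y., Vernade, C., and Cappé, O. Weighted linear bandits for non-stationary environments. *NeurIPS*, 2019.

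Shen, W. and Huan, X. Mean–variance risk-aware Bayesian optimal experimental design for nonlinear models. arXiv:2604.04315, 2026.

## A. Proof of Theorem 2

### A.1 Varentropy at Fixed Entropy

Write $\mathbb H[\mu]$ for the entropy and $\mathbb V[\mu]=\mathrm{Var}_\mu(\log\mu)$ for the varentropy. For $p\in[1/M,1)$, let $H(p)$ and $V(p)$ be their values at $(p,\frac{1-p}{M-1},\dots,\frac{1-p}{M-1})$. With $m(\mathrm dq)=\mathrm dq/(q(1-q))$, direct computation gives

$$H'(p)=-m([1/M,p]),\qquad V(p)=p(1-p)H'(p)^2. \tag{3}$$

**Lemma 8.** *If a distribution on $M$ points has entropy $H(p)$, its varentropy is at most $V(p)$.*

*Proof.* The case $p=1/M$ is trivial. Otherwise, let $x$ maximize $\sum_i x_i\log^2x_i$ among probability vectors of entropy $H(p)$. Its varentropy is positive, so $x$ is not uniform on its support. The gradients of the two constraints, restricted to the support, are therefore independent.

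Suppose a coordinate of $x$ vanishes. Giving it mass $\varepsilon$ gains $\varepsilon\log^2\varepsilon$. By the implicit function theorem, the constraints can be restored on the support at a cost $O(\varepsilon\log(1/\varepsilon))$. This contradicts maximality, so $x$ has full support.

There are thus multipliers such that $g(s)=s\log^2s+\lambda s\log s+\lambda's$ satisfies $g'(x_i)=0$ for all $i$. As $g'$ is a monic quadratic in $\log s$, the coordinates take two values $x_-<x_+$, and $g''(x_+)>0$. If $x_i=x_j=x_+$ with $i\neq j$, the direction $e_i-e_j$ is tangent to both constraints and violates the second-order condition for a maximum. Hence exactly one coordinate equals $x_+$, and $x_+=p$. ∎

### A.2 The Comparison Function

Consider the diffusion with generator $p(1-p)\partial_p^2$ on $[1/M,1]$, reflected at $1/M$. Let $\tau$ be its absorption time at $1$. Its Green function with respect to $m$ is $1-p\vee q$.

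Let $\psi$ be smooth on $[0,\infty)$, with bounded derivatives of every positive order, and put $f(a,p)=\mathbb E_p\psi(a+\tau)$. The identity $\psi(a+\tau)=\psi(a)+\int_0^\tau\psi'(a+\tau-s)\,\mathrm ds$ and the Markov property give

$$f(a,p)=\psi(a)+\int_{1/M}^1(1-p\vee q)\,f_a(a,q)\,m(\mathrm dq).$$

The same identity holds for the derivatives of $\psi$. Thus $f$ and $f_a$ are $C^2$ in $p$ on $[1/M,1)$, with zero slope at $1/M$, and

$$f_p(a,p)=-\int_{1/M}^pf_a(a,q)\,m(\mathrm dq),\qquad f_a+p(1-p)f_{pp}=0. \tag{4}$$

Define $F(a,x)$ by $F(a,H(p))=f(a,p)$. From (3) and (4),

$$F_x=\frac{\int_{1/M}^pf_a(a,q)\,m(\mathrm dq)}{m([1/M,p])},\qquad V(p)\,F_{xx}=F_x-F_a. \tag{5}$$

Near $p=1/M$, both $V$ and $F_x-F_a$ equal $(p-1/M)^2$ times a continuous function, which is positive in the case of $V$. Hence $F$ is $C^{1,2}$ on $[0,\infty)\times(0,\log M]$.

Now let $\psi$ also be convex and nondecreasing. The time $\tau$ is stochastically decreasing in the starting point, so $f_a(a,q)=\mathbb E_q\psi'(a+\tau)$ is nonincreasing in $q$. By (5), $F_x\ge F_a$, and therefore $F_{xx}\ge0$.

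### A.3 The Upper Bound

A point mass prior gives $A=0$. For any other prior, $\mathbb H_t=\mathbb H[\mu_t]$ is positive at all finite times. By (2) and Itô's formula,

$$\mathrm d\mathbb H_t=-\mathrm dA_t-\mathrm{Cov}_{\mu_t}(\log\mu_t,h_t)\cdot\mathrm dB_t. \tag{6}$$

Cauchy–Schwarz and Lemma 8 give $\mathrm d\langle\mathbb H\rangle_t\le2\,\mathbb V[\mu_t]\,\mathrm dA_t\le2V(H^{-1}(\mathbb H_t))\,\mathrm dA_t$. Since $F_{xx}\ge0$, the drift of $F(A_t,\mathbb H_t)$ is at most

$$(F_a-F_x+VF_{xx})\,\mathrm dA_t=0.$$

As $F(a,x)\ge\psi(a)\ge\psi(0)$, this process is a supermartingale, and

$$\mathbb E\psi(A_T)\le F(0,\mathbb H_0)\le\mathbb E_{1/M}\psi(\tau).$$

General nondecreasing convex $\psi$ follow by approximation from below, both here and in the next subsection. We identify the law of $\tau$ in Section A.5.

### A.4 Sharpness

Let $\mu$ be uniform and fix $\varepsilon>0$. In phase $i$, observe $h=\mathbf 1\{\theta=i\}$ until the log-likelihood ratio of $i$ against the other hypotheses has fallen by $\varepsilon$. Run phases $1,\dots,M$ cyclically. Each completed cycle restores the uniform posterior.

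Let $p_t$ be the posterior probability of the hypothesis being tested. Within a phase it is a martingale with $\mathrm d\langle p\rangle=2p(1-p)\,\mathrm dA$. Phase $i$ starts at $p_i^+$ and ends at $p_i^-$, where

$$p_i^-=\frac{e^{-\varepsilon}}{ie^{-\varepsilon}+M-i}\le\frac1M\le\frac1{(i-1)e^{-\varepsilon}+M-i+1}=p_i^+.$$

With probability $p_i^+(1-e^{-\varepsilon})$ the phase never ends, and then $p_t\to1$. The expected number of phases is therefore $O(1/\varepsilon)$.

Extend $f$ by $f(a,p)=f(a,1/M)$ for $p<1/M$. By (4) and $f_a\ge0$, the process $f(A_t,p_t)$ is a local submartingale within each phase. At a switch it loses $O(\varepsilon^2)$, uniformly in $A_t$, because $f_p(a,1/M)=0$. It is dominated by a multiple of $1+A_\infty$, which is integrable by (6), and it converges to $\psi(A_\infty)$. Hence

$$\mathbb E\psi(A_\infty)\ge f(0,1/M)-O(\varepsilon).$$

### A.5 The Law of $\tau$

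Put $z_0=1-1/M$ and

$$w_\eta(z)=P_\nu(1-2z)=1-\eta\sum_{k\ge1}\frac{z^k}k\prod_{j=1}^{k-1}\Big(1-\frac\eta{j(j+1)}\Big). \tag{7}$$

This solves $(z(1-z)w')'+\eta w=0$. The operator $\partial_z\,z(1-z)\,\partial_z$ is the radial part of the spherical Laplacian when $z$ is the relative area of a polar cap. Thus $\eta_M$ is the first positive zero of $\eta\mapsto w_\eta(z_0)$. The Feynman–Kac formula gives $\mathbb Ee^{\eta\tau_M}=1/w_\eta(z_0)$ for $\eta<\eta_M$.

The function $u_\eta(p)=\int_0^{1-p}w_\eta(z)\,\mathrm dz$ solves $p(1-p)u''+\eta u=0$. For $\eta<0$, so does $g(p)=\mathbb E_pe^{\eta\tau}$, by (4). Moreover $g'(1/M)=0$, $g(1)=1$ and $g'(p)=O(|\log(1-p)|)$ as $p\to1$. The Wronskian $gu_\eta'-g'u_\eta$ is constant, and comparing its values at the two endpoints gives $g(1/M)\,w_\eta(z_0)=1$. So $\tau$, started at $1/M$, has the law of $\tau_M$. This proves (a) and (b).

The first eigenfunction of the hemisphere is $w_2(z)=1-2z$, so $\eta_2=2$. For $0\le\eta\le1$, the product in (7) lies in $[0,1]$ and equals $1-\eta+O(\eta/k+\eta^2)$. Hence $w_\eta(z_0)\ge1-\eta\log M$ and

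$$w_\eta(z_0)=1-\eta(1-\eta)\log M+O(\eta^2+\eta^3\log M).$$

For large $M$, the first zero therefore lies in $[1/\log M,2/\log M]$ and satisfies $1/\eta_M=\log M-1+O(1/\log M)$.

### A.6 Runaway

It suffices to take $\eta$ slightly above $\eta_M$. The eigenfunction $w_{\eta_M}$ is positive on $[0,z_0)$ and has negative slope at $z_0$. By continuity, $u_\eta(p)/(1-p)$ is bounded away from zero on a neighbourhood of $[1/M,1]$ in $(0,1]$, for all $\eta$ near $\eta_M$. Green's identity gives

$$z_0(1-z_0)\,w'_{\eta_M}(z_0)\,w_\eta(z_0)=(\eta-\eta_M)\int_0^{z_0}w_\eta w_{\eta_M}>0.$$

Thus $u_\eta'(1/M)=-w_\eta(z_0)>0$.

Within phase $i$ of Section A.4, count $A$ from the start of the phase. Then $e^{\eta A}u_\eta(p)$ is a local martingale, and it is bounded when stopped at $A=a$. For a slightly larger $\eta'$ we have $u_\eta\le Cu_{\eta'}$, and $e^{\eta'A}u_{\eta'}(p)$ is a nonnegative supermartingale. Paths that reach $A=a$ therefore contribute $O(e^{-(\eta'-\eta)a})$ to the stopped expectation. Letting $a\to\infty$ and using $u_\eta(1)=0$, we obtain

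$$\mathbb E[e^{\eta A};\ \text{the phase ends}]=u_\eta(p_i^+)/u_\eta(p_i^-).$$

For small $\varepsilon$, each of these $M$ ratios exceeds one. Lemma 1 proves (c). ∎

## B. Proof of Theorem 4

Let $C_t$ be the posterior covariance, $Q_t=D_t^\top D_t\preceq I$, and $a_t=\dot A_t=\frac12\mathrm{tr}(Q_tC_t)$. Applying (2) to the first two moments shows that $C$ has drift $-CQC$.

### B.1 The Polynomial Bound

Set $\rho=\frac12d^{-3/2}$. Define a discounted information matrix and a least-squares estimate by

$$\dot G=Q-\rho aG,\quad G_0=I,\qquad \mathrm d\hat\theta=G^{-1}D^\top(\mathrm dY-D\hat\theta\,\mathrm dt),\quad\hat\theta_0=0.$$

Then $e^{-\rho A_t}I\preceq G_t\preceq(1+t)I$. Write

$$S=\mathrm{tr}(GC),\qquad\kappa=\mathrm{tr}(G^{-1}Q),\qquad g=\log\det G,$$

so that $\dot g=\kappa-\rho d\,a$. We build one supermartingale that is effective for large $S$ and another for small $S$. All computations are localized by stopping when $|\hat\theta|$ becomes large.

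*Large $S$.* Let $v=\theta-\hat\theta$ and $R=v^\top Gv$. Since $\mathrm dv=-G^{-1}D^\top(Dv\,\mathrm dt+\mathrm dW)$,

$$\mathrm dR=(\kappa-\rho aR-|Dv|^2)\,\mathrm dt-2Dv\cdot\mathrm dW.$$

Hence $e^{R/2}$ has drift $\frac12(\kappa-\rho aR)e^{R/2}$. Let $N_t=\mu_t(e^{R_t/2})\ge1$. Increasing functions of $R$ are positively correlated, so

$$\mu_t(Re^{R/2})\ge\mu_t(R)\,N\ge SN.$$

The drift of $N$ is therefore at most $\frac12(\kappa-\rho aS)N$, and

$$X_t=N_t\,e^{-g_t/2}\exp\Big\{\int_0^t\frac\rho2(S-d)\,\mathrm dA\Big\}$$

is a nonnegative supermartingale.

*Small $S$.* The drift of $S$ is $2a-\rho aS-\mathrm{tr}(GCQC)$. Cauchy–Schwarz for the matrices $G^{1/2}CD^\top$ and $G^{-1/2}D^\top$ gives $(2a)^2\le\kappa\,\mathrm{tr}(GCQC)$. Consequently,

$$\frac{\mathrm{tr}(GCQC)}{d+S}+\kappa\ge\frac{4a}{\sqrt{d+S}},$$

and

$$X'_t=(d+S_t)\,e^{-g_t}\exp\Big\{\int_0^t\Big(\frac4{\sqrt{d+S}}-\frac2{d+S}-\rho d\Big)\mathrm dA\Big\}$$

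is also a nonnegative supermartingale.

*Combination.* Put $x=\sqrt{1+S/d}\ge1$. The two integrands sum to at least

$$\frac1{\sqrt d}\Big(\frac{x^2}4+\frac4x-\frac2{x^2}-1\Big)\ge\frac1{\sqrt d}.$$

For the last step, note that $x^4/4-2x^2+4x-2$ equals $1/4$ at $x=1$ and has derivative $x^3-4x+4\ge(x-2)^2$ for $x\ge1$. It follows that

$$\sqrt{X_TX_T'}\ge\sqrt d\,(1+T)^{-3d/4}\,e^{A_T/(2\sqrt d)}.$$

By Cauchy–Schwarz, the left side has expectation at most $\sqrt{X_0X_0'}\le\sqrt{e^{1/2}(d+1)}<2\sqrt d$. This proves (a).

### B.2 The Queue

Fix $k\ge2$. Let $J\in\{1,\dots,k\}$ have $\mathbb P(J=j)\propto2^{-j}$, and let $b_1,\dots,b_k$ be independent fair bits, independent of $J$. Let $\theta\in\mathbb R^{k(k+1)}$ have coordinates $\mathbf 1\{J=j\}$ and $b_i\mathbf 1\{J=j\}$, all divided by $\sqrt{k+1}$. Then $|\theta|\le1$.

The functions observed below are linear in $\theta$. They satisfy Assumption 1 after multiplication by a constant, which only rescales time. Write

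$$\omega=\mathbb P(J=1)=\frac{1}{2(1-2^{-k})}>\frac12.$$

A cycle has two stages.

*Learning.* For $i=1,\dots,k$ in turn, observe

$$h_t=(b_i-q_t)\mathbf 1\{J=1\},\qquad q_t=\mu_t(b_i=1\mid J=1),$$

until $q_t$ reaches $1/4$ or $3/4$. The posterior mean of $h_t$ given $J$ is zero. By (2), the posterior law of $J$ does not change, and $\mathrm dq=q(1-q)\,\mathrm dB$. Each phase therefore ends almost surely. The bits remain independent given $J$, because the likelihood factorizes.

By (6), the expected reward of this stage equals its entropy reduction,

$$k\omega\big(\tfrac34\log3-\log2\big)>0.065\,k.$$

*Refutation.* Let $b_i^*$ be the favoured value of bit $i$, and put $E_i=\{J=1,\ b_i=b_i^*\}$. For each $i$ in turn, observe $\mathbf 1_{E_i}$ until the likelihood ratio of $E_i$ against its complement, counted from the start of the phase, reaches $1/3$. This happens with probability $1/3$ if $\theta\in E_i$, and with probability one otherwise. Whatever occurred during learning, all $k$ phases therefore end with probability

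$$1-\omega+\omega\big(\tfrac34\cdot\tfrac13+\tfrac14\big)^k=\tfrac12.$$

On this event the bits are again fair and independent given $J$. The weights of $J$ are proportional to $(2^{-k-1},2^{-2},\dots,2^{-k})$, so the posterior is a cyclic relabelling of the prior. Let $\sigma$ be the end of the cycle. Jensen's inequality gives

$$\mathbb E[e^{\eta A_\sigma};\sigma<\infty]\ge\tfrac12e^{0.065\,\eta k}>1\qquad\text{for }\eta\ge11/k,$$

and Lemma 1 applies.

For $d\ge42$, take the largest $k$ with $k(k+1)\le d$. Then $k\ge6$ and $\sqrt d<k+3/2\le5k/4$, so $11/k<14/\sqrt d$. For $d<42$ we have $14/\sqrt d>2$, and the two-point example of Proposition 5(a) suffices. ∎

## C. Proof of Proposition 5

*(a)* Let $\Lambda_t=\int_0^tQ_s\,\mathrm ds$, which is now deterministic. Let $m(t,y)$ be the mean of the distribution proportional to $\exp(y\cdot\theta-\frac12\theta^\top\Lambda_t\theta)\,\mu(\mathrm d\theta)$. Then $\nabla_ym$ is its covariance. Solve

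$$\mathrm dy_t=Q_t\,m(t,y_t)\,\mathrm dt+D_t^\top\mathrm dB_t$$

from every starting point $y$, using the same $B$. The solution from $y$ parametrizes the posterior process for the prior $\mu^y\propto e^{y\cdot\theta}\mu$. Let $A^y_T$ be its total reward.

The map $y\mapsto y_T$ is a diffeomorphism. By Liouville's formula, its Jacobian determinant is $e^{2A_T^y}$. Since $|Qm|\le1$, it sends the centred ball of radius $r$ into a ball of radius $r+2T$. Comparing volumes and taking expectations, we find some $|y|\le r$ with

$$\mathbb E\,e^{2A_T^y}\le(1+2T/r)^d.$$

Take $r=1/(2+2T)$, so that the right side is $(1+2T)^{2d}$. On any common data record, $\mu_t\le e^{2r}\mu_t^y$. Since $2A_T^y\le T$, this gives

$$2A_T\le2e^{2r}A_T^y\le2A_T^y+2.$$

The law of the data under $\mu$ has density at most $e^{2r}\le e$ with respect to its law under $\mu^y$. The bound follows.

For two hypotheses, the two indicator designs sum to one and so give equivalent observations. The experiment of Section A.6 is thus equivalent to a constant design, and it runs away for every $\eta>\eta_2=2$.

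*(b)* Put $s=T-t$. The function $C\mapsto\det(I+sC)^{1/d}$ is concave, so its second-order Itô term is nonpositive. The drift of $U_t=e^{2A_t/d}\det(I+sC_t)^{1/d}$ is therefore at most $U_t/d$ times

$$\mathrm{tr}(QC)-\mathrm{tr}\big[(I+sC)^{-1}(C+sCQC)\big]=\mathrm{tr}\big[(Q-I)\,C(I+sC)^{-1}\big]\le0.$$

Hence $Z_T(2/d)=\mathbb EU_T\le\det(I+T\Sigma)^{1/d}$. ∎

## D. Proof of Proposition 6

### D.1 Comparison of the Two Objectives

Rescale time so that $\Delta=1$, and suppose that $h$ has oscillation at most $\delta\le1$. Consider one step, conditionally on the past. Let $\mu$ be the current posterior, centre $h$ under $\mu$, and put $v=\mathrm{Var}_\mu(h)\le\delta^2$. Let $r$ and $a$ be the increments of $A^\Delta$ and $A$.

With $K=2+\sup_{s\le1}|W_s|$, the log-likelihood $\ell_s=h\cdot Y_s-s|h|^2/2$ satisfies

$$|\ell_s(\theta)-\ell_s(\theta')|\le K\,|h(\theta)-h(\theta')|\le K.$$

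Thus $\mu_s$ and the tilts $\mu^{(u)}\propto e^{u\ell_1}\mu$, for $s,u\in[0,1]$, have densities in $[e^{-K},e^K]$ with respect to $\mu$. It follows that

$$\tfrac12e^{-K}v\le a\le\tfrac12e^Kv,\qquad r=\int_0^1u\,\mathrm{Var}_{\mu^{(u)}}(\ell_1)\,\mathrm du\le\tfrac12K^2e^Kv.$$

We also have $r\le K$ and $a\le1$. Both $\mathbb Er$ and $\mathbb Ea$ equal the EIG of the step, which is at least $c_nv$ for some $c_n>0$.

Fix $\lambda_1+\lambda_2<0$ and let $X=\lambda_1r+\lambda_2a$. Since $K$ has Gaussian tails,

$$\mathbb Ee^X\le1+\mathbb EX+\tfrac12\mathbb E[X^2e^{|X|}]\le1+(\lambda_1+\lambda_2)c_nv+Cv^2,$$

where $C$ depends only on $n,\lambda_1,\lambda_2$. This is at most one for small $\delta$. Iterating gives $\mathbb E\exp(\lambda_1A_T^\Delta+\lambda_2A_T)\le1$ for all $T$.

Now choose $\gamma\in(\eta/\eta',1)$. By Hölder's inequality, for small $\delta$,

$$Z_T^\Delta(\eta)\le Z_T(\eta')^\gamma\Big(\mathbb E\exp\frac{\eta A_T^\Delta-\gamma\eta'A_T}{1-\gamma}\Big)^{1-\gamma}\le Z_T(\eta').$$

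Exchanging $A$ and $A^\Delta$ gives the other inequality.

### D.2 Sampled Examples

A constant design is already sampled. The other constructions use finitely many cells $E$, namely the single hypotheses or the sets $\{J=j,\ b_i=s\}$. At each time, $h=\sum_Ec^E\mathbf 1_E$, and the cells with $c^E\ne0$ are disjoint. Therefore

$$\mu_t\propto\mu\exp\Big(\sum_E\ell^E_t\mathbf 1_E\Big),\qquad\mathrm d\ell^E=c^E\,\mathrm dY-\tfrac12(c^E)^2\,\mathrm dt.$$

A cycle has finitely many phases. In each phase, the $c^E$ are bounded Lipschitz functions of $\ell$, and the phase ends when a nondegenerate scalar diffusion reaches a level. A completed cycle ends at a deterministic *nominal* value of $\ell$.

To obtain the sampled version, freeze the design between grid points and end each phase at the first grid point at which its level has been passed. Close each cycle by observing each cell in turn until $\ell^E$ crosses its nominal value. This last step prevents errors from accumulating.

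Choose $\eta_0<\eta$ for which the original cycle satisfies Lemma 1, with horizon $T_0$. Let $\Delta\to0$ along any sequence, with arbitrary starting values within $\Delta^{1/4}$ of nominal in each coordinate. The Euler scheme converges, and a nondegenerate diffusion crosses a level immediately upon reaching it. Hence the paths, phase durations and rewards converge jointly in law to those of the original cycle on $[0,T_0]$, and the closing phases take vanishing time.

With probability tending to one, no grid increment of any $\ell^E$ before $T_0$ exceeds $\Delta^{1/4}$. A completed cycle then again ends within $\Delta^{1/4}$ of nominal. By Fatou's lemma, there is $\lambda>1$ such that

$$\mathbb E\big[e^{\eta_0A_\sigma};\ \sigma<T_0,\ \ell_\sigma\text{ within }\Delta^{1/4}\text{ of nominal}\big]\ge\lambda$$

for all small $\Delta$ and all such starting values. Iterating as in Lemma 1 shows that $Z_T(\eta_0)$ grows exponentially for the sampled experiment. By Section D.1, so does $Z_T^\Delta(\eta)$. ∎
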